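# The Sensitivity Limit of Performative Control under Action-Dependent Input Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how strongly an environment may react to a controller before no policy can be sure of reaching a performatively stable operating point. The plant is known, linear and stabilizable, and it runs along one trajectory. A disturbance with bounded fluctuations enters together with the input. Its law depends on the current action through an unknown, time-invariant, $\varepsilon$-sensitive map. Let $\varepsilon^\star$ be the supremum of the sensitivities $\varepsilon<1$ at which some deterministic controller always keeps the state bounded.

We determine $\varepsilon^\star$ exactly when the plant has one unstable eigenvalue $a$ and all other eigenvalues lie inside the unit circle. For $a>1$,
$$\frac{1+\varepsilon^\star}{1-\varepsilon^\star}=\frac{\big(a^{3/2}+\sqrt{2a-1}\big)^2}{(a-1)^3}.$$
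For $a<-1$ there is a second formula, and $\varepsilon^\star=1$ precisely when $|a|$ is at most the golden ratio. For plants with $n\ge1$ unstable eigenvalues we prove $1/\mathcal M\le\varepsilon^\star\le25n/\mathcal M$, where $\mathcal M$ is an explicit index that equals the Mahler measure for single-input plants. The order $n$ cannot be improved. Finally, for a strongly convex state cost with a squared-norm action penalty, boundedness is the only obstacle. Whenever it can be guaranteed, the performatively stable steady state can be reached up to a constant multiple of the noise bound.

## 1 Introduction

A controller often changes the environment that it acts on. Traders respond to a large order, and drivers respond to an autonomous vehicle. Performative prediction [2] measures such a response by a sensitivity $\varepsilon$. It calls a decision *performatively stable* if the decision is optimal for the distribution that it induces.

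Cai, Han and Cao [1] brought this idea to linear dynamical systems. They gave a sufficient condition for a performatively stable control (PSC) solution to exist and to be found by repeated gradient descent. For unstable dynamics, their condition requires sensitivities that are exponentially small in the remaining horizon. This suggests that instability limits the performativity a system can bear. However, the failure of a sufficient condition for one policy class does not establish such a limit. The underlying question is:

*How much sensitivity can an unstable system tolerate when the controller may be nonlinear, may have unlimited memory, and may learn the response as it goes?*

We study this question for responses that enter through the input channel. Our contributions are as follows.

- **An exact limit for one unstable mode.** When all other modes are strictly stable, Theorem 1 gives the critical sensitivity in closed form. Below it, an exploring controller keeps the state bounded. At and above it, every deterministic controller can be made to diverge exponentially. Strictly above it, randomized controllers cannot avoid a power-law tail for the peak of the state.

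- **The limit for all stabilizable plants, up to a sharp factor.** Theorem 2 places the critical sensitivity between the classical robustness margin $1/\mathcal M$ and $25n/\mathcal M$, where $n$ is the number of unstable eigenvalues. The upper bound also applies to randomized controllers in mean square. Proposition 1 shows that both ends are attained up to constants. Thus learning can gain a factor of order $n$ over that margin, and no more.

- **Boundedness suffices for performative stability.** For every stabilizable plant, Theorem 3 turns any controller that guarantees a bounded state into one that settles at the PSC steady state, up to the noise level. This steady state exists for all $\varepsilon<1$. In our model, instability therefore restricts whether it can be reached, and not whether it exists.

### 1.1 Related Work

**Performative Prediction and Control.** Contraction conditions for retraining appear in [2]. They were extended to stateful environments in [3], to Markov decision processes in [4], and to linear systems in [1]. Recent work studies the complexity of finding stable points beyond the contraction regime [5], mixed stable solutions without sensitivity assumptions [6], and local and global stability in reinforcement learning [7]. Our obstruction is of a different kind. The retraining map is a contraction, but the experiments needed to learn it excite the plant.

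**Capability of Feedback.** The closest technical precedent is due to Xie and Guo [8]. They showed that $3/2+\sqrt2$ is the critical Lipschitz constant for stabilizing $x_{t+1}=f(x_t)+u_t+w_t$ with $f$ unknown. Later work treats higher-order [9] and vector-valued [10] systems, and parametric systems with an unknown constant input gain [11]. We borrow three ideas from [8]: nearest-neighbor estimation, steering toward the middle of the explored range, and constructing the hard function along the trajectory.

In our problem the unknown function acts on the input. The controller chooses where to sample it, and each new sample can move the set of recoverable states. The limit consequently depends on the plant, and the Xie–Guo constant reappears as $|a|\to\infty$. Systems with an unknown input nonlinearity are called Hammerstein systems, and adaptive controllers for them have been studied, for example in [12]. We know of no earlier exact limit of this kind for them.

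**Robust Control.** The margin $1/\mathcal M$ is known from quadratic stabilization under sector-bounded input errors [13, 14], and we reprove it only for completeness. Optimal gain margins of linear time-invariant controllers are given in [16]. Our upper bound for general plants adapts the minimum-energy reasoning used for fading channels [15]. In that setting the uncertainty is renewed at every step, whereas ours is fixed and can be learned.

## 2 Motivations

**Action-Dependent Dynamics.** By linearizing a stateful distribution map, the authors of [1] arrive at the model
$$x_{t+1}=A_{u_t}x_t+B_{u_t}u_t+w_{u_t}.$$
They analyze policy-dependent perturbations of $A$, keep the other two terms non-performative, and propose a performative input gain as future work. We take the complementary case. The matrix $A$ is fixed, and $B_uu+w_u=B(u+z)$ for a random vector $z$ whose law depends on $u$. This describes, for example, a population that offsets or amplifies part of each intervention. Our impossibility results apply to any larger model that contains this case.

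**Why the Policy Class Matters.** Consider $x_{t+1}=2x_t+u_t+z_t$. The natural retraining rule $u_t=-2x_t-z_{t-1}$ cancels the last observed disturbance. Against the response $z_t=\varepsilon u_t$, its characteristic polynomial is $s^2+3\varepsilon s-2\varepsilon$, so it is unstable once $\varepsilon>1/5$. A well-chosen static gain tolerates every $\varepsilon<1/2$. No linear time-invariant controller is stabilizing beyond $4/5$, even against linear responses [16]. We will see that the limit over all deterministic controllers is $0.9082\ldots$.

## 3 Problem Setup

The plant is
$$x_{t+1}=Ax_t+B(u_t+z_t),\qquad z_t\sim\mathcal D(u_t),\tag{1}$$
with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. The state is observed and is never reset. Unmarked norms are Euclidean or spectral.

**A1 (Plant).** The pair $(A,B)$ is stabilizable, and $B$ has full column rank.

**A2 (Response).** For some $\varepsilon\in[0,1)$ and all $u,u'$, we have $\mathcal W^1(\mathcal D(u),\mathcal D(u'))\le\varepsilon\|u-u'\|$, where $\mathcal W^1$ is the Wasserstein-1 distance. Each $\mathcal D(u)$ is supported within distance $W>0$ of its mean $f(u)$.

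Both assumptions hold throughout. The mean response $f$ is then $\varepsilon$-Lipschitz. Put $\phi(u)=u+f(u)$ and define the *effective input*
$$v_t=u_t+z_t=\phi(u_t)+w_t,\qquad\|w_t\|\le W.$$
By A1, the controller can recover $v_t$ and $z_t$ from $x_{t+1}-Ax_t$. The map $\phi$ is a bijection, with
$$(1-\varepsilon)\|u-u'\|\le\|\phi(u)-\phi(u')\|\le2\|u-u'\|.\tag{2}$$
In particular, **a bounded state sequence implies a bounded action sequence**. The restriction $\varepsilon<1$ is natural, because $f(u)=-u$ cancels every action.

A *controller* maps the past states and actions, together with the current state, to an action. It knows $A,B,\varepsilon,W$, but not $f$. A *randomized controller* may also use a random seed that is independent of $f$.

**Definition 1 (Sensitivity Limit).** A value $\varepsilon\in[0,1)$ is *tolerable* if some deterministic controller achieves $\sup_t\|x_t\|<\infty$ for every $x_0$, every $\varepsilon$-Lipschitz $f$, and every sequence with $\|w_t\|\le W$. We write $\varepsilon^\star(A,B)$ for the supremum of the tolerable values.

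Rescaling states and actions shows that tolerability does not depend on $W>0$. Our positive results hold for all bounded noise sequences. Our negative results use only the point masses $\mathcal D(u)=\delta_{f(u)}$, which satisfy A2.

**Performative Stability.** We use a steady-state version of the PSC solution of [1].

**A3 (Cost).** The stage cost is $c(x,u)=c_0(x)+\frac\gamma2\|u\|^2$, where $c_0$ is $\mu$-strongly convex and $\gamma\ge0$.

If the mean disturbance is frozen at $z$, the best operating point is
$$(X(z),U(z))=\arg\min\{c(x,u):x=Ax+B(u+z)\}.$$

**Definition 2 (PSC Steady State).** A pair $(x^{PS},u^{PS})$ is a *PSC steady state* if $u^{PS}=U(f(u^{PS}))$ and $x^{PS}=X(f(u^{PS}))$.

**Lemma 1.** *Under A1–A3, the map $U$ is $1$-Lipschitz and $X$ is $\sqrt{\gamma/\mu}$-Lipschitz. Hence there is exactly one PSC steady state.*

**Requests.** Our learning controllers use the following nearest-neighbor rule. To *request* $\hat v$, choose a stored sample $(u_i,v_i)$ with $v_i$ nearest to $\hat v$, and play $u_t=u_i+\hat v-v_i$. Then $v_t-\hat v=z_t-z_i$, so
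$$\|v_t-\hat v\|\le\varepsilon\min_i\|\hat v-v_i\|+2W.\tag{3}$$

**Hold-or-Explore Scheme.** Algorithm 1 is written for the scalar plant $x_{t+1}=ax_t+v_t$ with $|a|>1$. It aims at the equilibrium that corresponds to the midpoint of the explored inputs. When no input in the explored range can take it there, it extends the range by a calibrated amount.

> **Algorithm 1 (Hold or Explore).** Take $\eta>0$ and the step function $s(\cdot)$ from Lemma A.2.
>
> 1. Play $u_0=0$ and set $r_0=\max\{2W/\eta,\ |a|\,|x_1-v_0/(1-a)|\}$. Play $u_1=2(r_0+W)/(1-\varepsilon)$. Store both samples.
> 2. For $t\ge2$, let $[m-r,m+r]$ be the convex hull of the stored $v_i$, and put $\xi=x_t-m/(1-a)$.
>    - **Hold.** If $|a\xi|\le r$, request $m-a\xi$. Do not store the sample.
>    - **Explore.** Otherwise request $m-\operatorname{sign}(a\xi)\,r\,\big(1+2s(|\xi|/r)\big)$ and store the sample.

## 4 Main Results

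**One Unstable Mode.** For real $a$ with $\alpha=|a|>1$, define
$$\kappa_a=\begin{cases}\dfrac{\big(\alpha^{3/2}+\sqrt{2\alpha-1}\big)^2}{(\alpha-1)^3},&a>1,\\[3mm]\infty,&-\frac{1+\sqrt5}2\le a<-1,\\[2mm]\dfrac{(\alpha+1)\big(\alpha^{3/2}+\sqrt{2\alpha+1}\big)^2}{(\alpha^2-\alpha-1)^2},&a<-\frac{1+\sqrt5}2,\end{cases}\qquad\varepsilon_a=\frac{\kappa_a-1}{\kappa_a+1},\tag{4}$$
with $\varepsilon_a=1$ when $\kappa_a=\infty$.

**Theorem 1.** *Suppose that $A$ has a simple real eigenvalue $a$ with $|a|>1$, and that all other eigenvalues have modulus below one. Then $\varepsilon$ is tolerable if and only if $\varepsilon<\varepsilon_a$. More precisely:*

*(i) If $\varepsilon<\varepsilon_a$, a deterministic controller guarantees*
$$\sup_t\|x_t\|\le C\big(\|x_0\|+\|f(0)\|+W\big),$$
*where $C$ depends only on $A,B,\varepsilon$.*

*(ii) If $\varepsilon_a\le\varepsilon<1$, there are $x_0$ and $\lambda>1$ with the following property. For every deterministic controller, some $\varepsilon$-Lipschitz $f$ with $f(0)=0$ gives $\|x_t\|\ge\lambda^t$ for all $t$, with $w\equiv0$.*

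*(iii) If $\varepsilon_a<\varepsilon<1$, there are $x_0$, constants $c_1,p>0$, and a random $\varepsilon$-Lipschitz $f$ with $f(0)=0$ such that, with $w\equiv0$, every randomized controller satisfies*
$$\mathbb P\big(\sup_t\|x_t\|\ge R\big)\ge c_1R^{-p}\qquad\text{for all }R\ge1.$$

*Parts (ii) and (iii) require only that $a$ is a real eigenvalue of $A$ with $|a|>1$.*

Expanding (4) gives
$$|a|\,\varepsilon_a\to\tfrac32+\sqrt2\quad(|a|\to\infty),\qquad1-\varepsilon_a\sim\tfrac12(a-1)^3\quad(a\downarrow1).$$
The sign of the eigenvalue matters. Every $a>1$ gives a limit strictly below one. An oscillating instability imposes no restriction until $|a|$ exceeds the golden ratio.

**General Plants.** Call an eigenvalue *unstable* if its modulus exceeds one, and let $n$ be the number of such eigenvalues, with multiplicity. Let $A_1$ be the restriction of $A$ to the corresponding spectral subspace, and let $B_1$ be the spectral projection of $B$ onto it. Define
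$$G_1=\sum_{k\ge1}A_1^{-k}B_1B_1^\top(A_1^{-k})^\top,\qquad\mathcal M=\big\|I+B_1^\top G_1^{-1}B_1\big\|^{1/2}.$$
For a single input, $\mathcal M$ is the Mahler measure $\prod_i\max\{1,|\lambda_i(A)|\}$ (Lemma A.3).

**Theorem 2.** *If $n\ge1$, then*
$$\frac1{\mathcal M}\le\varepsilon^\star(A,B)\le\frac{25n}{\mathcal M}.$$
*Moreover, if $25n/\mathcal M\le\varepsilon<1$, there are $x_0$ and a random $\varepsilon$-Lipschitz $f$ with $f(0)=0$ such that, with $w\equiv0$, every randomized controller satisfies*
$$\mathbb E\|x_t\|^2\ge(1+2/n)^t\qquad\text{for all }t.$$

The statements about randomized controllers concern tails and moments, taken over both $f$ and the seed. They do not rule out almost sure boundedness.

**Proposition 1 (Both Bounds Have the Right Order).** *For all $n\ge3$ and $\Lambda\ge n$, there are two plants with $n$ unstable eigenvalues and $\mathcal M=\Lambda$. The first has a single input and $\varepsilon^\star\ge n/(32\Lambda)$. The second has $\varepsilon^\star\le25/\Lambda$.*

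**Reaching the PSC Solution.** A bounded trajectory may stay far from the PSC steady state, in the only region where the response has been learned. The next theorem shows that the controller can always leave that region safely.

**Theorem 3.** *Let A1–A3 hold, and let $\varepsilon$ be tolerable for $(A,B)$. Then a deterministic controller keeps the state bounded and achieves*
$$\limsup_{t\to\infty}\big(\|x_t-x^{PS}\|+\|u_t-u^{PS}\|\big)\le CW$$
*for every $x_0$, every $\varepsilon$-Lipschitz $f$, and every noise sequence bounded by $W$. The constant $C$ depends only on $A,B,\varepsilon$ and $\gamma/\mu$.*

The proof enlarges a certified region step by step, as in safe exploration [17]. To do so on an unstable plant, it uses an input pulse that touches the boundary of the region at only one time and leaves no trace in the state. The autocorrelation sequence of the characteristic polynomial of $A$ is such a pulse.

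## 5 Numerical Illustration

The table evaluates closed-form expressions for the scalar plant. It involves no simulation. The second row is the optimal gain margin of [16], which bounds from above what any linear time-invariant (LTI) controller can tolerate.

| $\alpha$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Static gain, $1/\alpha$ | 0.667 | 0.500 | 0.333 | 0.200 | 0.100 |
| LTI upper bound, $2\alpha/(\alpha^2+1)$ | 0.923 | 0.800 | 0.600 | 0.385 | 0.198 |
| Exact limit, $a=\alpha$ | 0.977 | 0.908 | 0.747 | 0.517 | 0.280 |
| Exact limit, $a=-\alpha$ | 1 | 0.974 | 0.815 | 0.555 | 0.291 |

## Conclusion

For time-invariant responses in the input channel, instability places a limit on performativity that no deterministic controller can pass. We computed this limit for one unstable mode and located it within a factor of order $n$ for every stabilizable plant. We also showed that the same limit governs whether the PSC steady state can be reached. We have not determined the exact limit for several unstable modes, and Theorem 3 gives no convergence rate. Responses outside the range of $B$, including the perturbations of $A$ studied in [1], are not covered by our positive results.

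## Appendix A. Auxiliary Lemmas

**Proof of Lemma 1.** Put $v=u+z$. The problem is to minimize $c_0(x)+\frac\gamma2\|v-z\|^2$ over the subspace $\{x=Ax+Bv\}$, which does not depend on $z$. On this subspace $v$ is a linear function of $x$, so the minimizer exists and is unique.

Adding the first-order conditions at $z$ and $z'$ gives $\mu\|x-x'\|^2+\gamma\langle u-u',v-v'\rangle\le0$. Hence
$$\mu\|x-x'\|^2+\gamma\|u-u'\|^2\le\gamma\|u-u'\|\,\|z-z'\|.$$
If $\gamma>0$, both Lipschitz bounds follow. If $\gamma=0$, then $x=x'$ and $v=v'$, so $u-u'=z'-z$. In both cases $U\circ f$ is an $\varepsilon$-contraction. ∎

For the scalar analysis, put
$$\alpha=|a|,\qquad\beta=2+\frac1{a-1},\qquad J=\Big(\frac1{\alpha-1},\ \beta\Big),\qquad k=k(q)=\alpha q-1.$$
Note that $\beta>1$, and that $q>1/(\alpha-1)$ is equivalent to $k>q$. For $q\in J$ define
$$\kappa(q)=\frac{(k+q)(\beta+q)}{(k-q)(\beta-q)}.$$

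**Lemma A.1.** *The interval $J$ is empty exactly when $\kappa_a=\infty$. Otherwise $\min_{q\in J}\kappa(q)=\kappa_a$.*

*Proof.* The interval is nonempty if and only if $(\alpha-1)\beta-1>0$. This quantity equals $2(\alpha-1)$ for $a>1$, and $2(\alpha^2-\alpha-1)/(\alpha+1)$ for $a<-1$. This proves the first claim.

Let $q_0=1/(\alpha-1)$ and substitute $q=(q_0+\tau\beta)/(1+\tau)$ with $\tau>0$. Then
$$\kappa(q)=\frac{\big(2q_0+((\alpha+1)\beta-1)\tau\big)\big(\beta+q_0+2\beta\tau\big)}{(\alpha-1)(\beta-q_0)^2\,\tau}.$$
For positive $p_i$, the minimum of $(p_1+p_2\tau)(p_3+p_4\tau)/\tau$ is $(\sqrt{p_1p_4}+\sqrt{p_2p_3})^2$. Therefore
$$\min_J\kappa=\left(\frac{2\sqrt\beta+\sqrt{\alpha^2\beta^2-(\beta-1)^2}}{(\alpha-1)\beta-1}\right)^2.$$
Substituting $\beta=(2a-1)/(a-1)$ and $\alpha^2\beta^2-(\beta-1)^2=4a^3/(a-1)$ gives (4). ∎

**Lemma A.2.** *Let $\varepsilon<\varepsilon_a$. There are $\eta\in(0,1/(2\alpha)]$ and a function $s:[1/\alpha,\beta+1]\to(0,\infty)$ with finitely many values such that $|d-s(q)|\le\varepsilon s(q)+\eta$ implies*
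$$d\ge\eta\qquad\text{and}\qquad\max\{|k(q)-\beta d|,\ \varepsilon d\}\le(q-2\eta)(1+d).$$

*Proof.* Fix $q$. We first find $s>0$ such that every $d\in[(1-\varepsilon)s,(1+\varepsilon)s]$ satisfies
$$(\beta+q)d>k-q,\qquad(\beta-q)d<k+q,\qquad(\varepsilon-q)d<q.\tag{5}$$
Together these say that $\max\{|k-\beta d|,\varepsilon d\}<q(1+d)$.

If $k\le q$, any small $s$ works. If $q\ge\beta$, any large $s$ works, because $\varepsilon<1<q$.

Now let $q\in J$. By Lemma A.1, $(1+\varepsilon)/(1-\varepsilon)<\kappa(q)$. So some $s>0$ satisfies
$$(\beta+q)(1-\varepsilon)s>k-q,\qquad(\beta-q)(1+\varepsilon)s<k+q.$$
This gives the first two inequalities of (5). Subtracting gives $(\beta\varepsilon-q)s<q$. The third inequality is trivial if $\varepsilon\le q$. Otherwise, since $\beta+q>2$ on $J$,
$$(\varepsilon-q)d\le\big(\varepsilon(1+\varepsilon-q)-q\big)s\le(\beta\varepsilon-q)s<q.$$

The inequalities are strict and $d$ ranges over a compact subset of $(0,\infty)$. Hence the conclusion of the lemma holds on a neighborhood of $q$, with this $s$ and all small $\eta$. A finite subcover completes the proof. ∎

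For the last lemma, let $\lambda_0<1$ be the largest modulus of an eigenvalue of $A$ in the open unit disk, or zero if there is none. For $\lambda>\lambda_0$, let $\Pi_\lambda$ be the spectral projection for the eigenvalues of modulus greater than $\lambda$. Let $A_\lambda$ be the restriction of $A$ to its range, and put $B_\lambda=\Pi_\lambda B$. This pair is controllable by A1. Define
$$G_\lambda=\sum_{k\ge1}\lambda^{2k}A_\lambda^{-k}B_\lambda B_\lambda^\top(A_\lambda^{-k})^\top,\qquad P_\lambda=G_\lambda^{-1},\qquad S_\lambda=I+B_\lambda^\top P_\lambda B_\lambda.$$
Put $K_\lambda=S_\lambda^{-1}B_\lambda^\top P_\lambda A_\lambda$ and $\mathcal M_\lambda=\|S_\lambda\|^{1/2}$, so that $\mathcal M_1=\mathcal M$. We write $\|y\|_P^2=y^\top Py$.

**Lemma A.3.** *For all $y$ and $v$,*
$$\|A_\lambda y+B_\lambda v\|_{P_\lambda}^2=\lambda^2\|y\|_{P_\lambda}^2-\|v\|^2+\|v+K_\lambda y\|_{S_\lambda}^2.\tag{6}$$
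*Moreover, $\det S_\lambda=\prod_i\max\{1,|\lambda_i(A)|/\lambda\}^2$. The function $\lambda\mapsto\mathcal M_\lambda$ is continuous, and $\mathcal M_\lambda\ge\lambda^{-n}\mathcal M$ for $\lambda\ge1$.*

*Proof.* We have $A_\lambda G_\lambda A_\lambda^\top=\lambda^2(G_\lambda+B_\lambda B_\lambda^\top)$. Taking determinants gives the formula for $\det S_\lambda$.

Next, complete the square in $v$ in $\|v\|^2+\|A_\lambda y+B_\lambda v\|_{P_\lambda}^2$. By the Woodbury identity, the remainder is
$$y^\top A_\lambda^\top(G_\lambda+B_\lambda B_\lambda^\top)^{-1}A_\lambda y=\lambda^2\|y\|_{P_\lambda}^2.$$
This proves (6).

The least-norm formula gives
$$\|y\|_{P_\lambda}^2=\min\Big\{\sum_{k\ge1}\lambda^{-2k}\|v_k\|^2:\ \sum_{k\ge1}A_\lambda^{-k}B_\lambda v_k=y\Big\}.$$
Let $\lambda\le\lambda'$. Applying $\Pi_{\lambda'}$ shows that a sequence feasible for $(\lambda,B_\lambda v)$ is feasible for $(\lambda',B_{\lambda'}v)$, at no greater cost. Hence $S_{\lambda'}\preceq S_\lambda$. Each ordered eigenvalue of $S_\lambda$ is thus at least the corresponding eigenvalue of $S_{\lambda'}$, and so
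$$1\le\mathcal M_\lambda^2/\mathcal M_{\lambda'}^2\le\det S_\lambda/\det S_{\lambda'}.$$
The determinant formula now gives the last two claims. ∎

## Appendix B. Proof of Theorem 1

**Reduction to a Scalar Plant.** Let $\ell^\top A=a\ell^\top$. By stabilizability we can scale $\ell$ so that $b=B^\top\ell$ is a unit vector. Then
$$\ell^\top x_{t+1}=a\,\ell^\top x_t+b^\top v_t.$$

For (i), restrict the actions to multiples of $b$. The coordinate $\ell^\top x$ is then a scalar plant with the $\varepsilon$-Lipschitz response $u\mapsto b^\top f(ub)$. A bound of the form (i) on this coordinate gives such a bound on the actions, by (2). The same then holds for $v_t$ and for the stable modes.

For (ii) and (iii), use responses $f(u)=\tilde f(b^\top u)\,b$. Step $t$ reveals only $\tilde f(b^\top u_t)$. So, for a fixed $x_0$, every controller induces a controller for the scalar plant. This uses nothing about the other eigenvalues. Constant factors in (ii) are absorbed by enlarging $x_0$.

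From now on the plant is $x_{t+1}=ax_t+v_t$. Given an interval $[m-r,m+r]$, put $\xi=x-m/(1-a)$. Primes denote values after one step. If the interval is unchanged, then
$$\xi'=a\xi+v-m.\tag{7}$$
If $v=m+r+2D$ with $D>0$ and the interval is extended to $v$, then
$$m'=m+D,\qquad r'=r+D,\qquad\xi'=a\xi+r+\beta D.\tag{8}$$
Extensions to the left are symmetric.

**Proof of (i).** Run Algorithm 1. Put $q=|\xi|/r$, and let $2rg$ be the largest gap between consecutive stored values $v_i$. We use the potential
$$V=\max\{q-\eta,\ \varepsilon g\}.$$

*Initialization.* We have $v_1-v_0\ge(1-\varepsilon)u_1-2W=2r_0$, so $r\ge r_0\ge2W/\eta$. Applying (8) to the degenerate interval $\{v_0\}$ gives $q\le\beta+1$. Also $g=1$. Hence $V\le\beta+1-\eta$. As long as $V$ does not increase, $q\le\beta+1$ and the algorithm is well defined.

*Holding.* The request lies in the interval, so it is within $rg$ of a stored value. By (3) and (7), $q'\le\varepsilon g+\eta$. Since $g'=g$, we get $V'\le V$.

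*Exploring.* Here $q>1/\alpha$. By symmetry assume $a\xi<0$. By (3), $v=m+r+2rd$ with $|d-s(q)|\le\varepsilon s(q)+\eta$. By (8),
$$q'=\frac{|k(q)-\beta d|}{1+d},\qquad g'=\frac{\max\{g,d\}}{1+d}.$$
Lemma A.2 gives $q'\le q-2\eta$ and $\varepsilon g'\le\max\{\varepsilon g/(1+\eta),\ q-2\eta\}$. Therefore
$$V'\le\max\{V-\eta,\ V/(1+\eta)\}.$$

Exploring requires $V>1/\alpha-\eta\ge\eta$. So the number of exploring steps is bounded in terms of $a$ and $\varepsilon$. Each of them multiplies $r$ by a bounded factor, and thus $r\le C'r_0$ at all times. Finally,
$$|x_t|\le(\beta+1)r+\frac{|m|}{|1-a|},\qquad|m|\le|v_0|+r,\qquad|v_0|\le|f(0)|+W.$$
Since $r_0$ is at most a constant multiple of $|x_0|+|f(0)|+W$, part (i) follows.

**Proof of (ii).** Let $q\in J$ minimize $\kappa(q)$, and put $k=\alpha q-1$. Set
$$\lambda=\frac{\alpha q}k\in(1,\alpha),\qquad\omega=\frac{(k-q)(\beta-q)(1+\varepsilon)-(k+q)(\beta+q)(1-\varepsilon)}{2k}.$$
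By Lemma A.1, $\omega\ge0$, with strict inequality if $\varepsilon>\varepsilon_a$.

We construct $\phi$ on a growing interval $I$. Initially $I=[-1,1]$ and $\phi(u)=u$. When an action falls outside $I$, we extend $\phi$ affinely up to that action, with slope $1-\varepsilon$ or $1+\varepsilon$. Write $\phi(I)=[m-r,m+r]$ and define
$$N=|\xi|-qr.$$
Since $|m|\le r$ and $q>1/(\alpha-1)\ge1/|1-a|$, we have $|x|\ge N$.

We claim that if $N\ge0$, the slope can be chosen so that
$$N'\ge\lambda N+\sigma(r'-r),\qquad\sigma=\min\{\beta-q,\ \omega/2\}.\tag{9}$$

If the action lies in $I$, then (7) gives $N'\ge\alpha N+(k-q)r\ge\lambda N$.

Otherwise, by symmetry, suppose that it lies at distance $2s$ to the right of $I$. The two slopes give $D_\pm=(1\pm\varepsilon)s$ in (8). If $a\xi\ge0$, either choice gives $N'\ge\alpha N+(\beta-q)D_\pm$. If $a\xi<0$, the two choices give
$$N'_-\ge\alpha N+(k-q)r-(\beta+q)D_-,$$
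$$N'_+\ge-\alpha N-(k+q)r+(\beta-q)D_+.$$
Average these bounds with weights $(k+q)/2k$ and $(k-q)/2k$. The terms in $r$ cancel, and the average equals $\lambda N+\omega s$. One of the two slopes does at least this well. Since $D_\pm\le2s$, this proves (9).

Take $x_0\ge q+1$. Then $|x_t|\ge N_t\ge\lambda^t(x_0-q)$. Outside the union of the intervals $I$, extend $\phi$ continuously with slope one. The function $f=\phi-\mathrm{id}$ is $\varepsilon$-Lipschitz. Because the controller is deterministic, this fixed $f$ reproduces the constructed trajectory.

**Proof of (iii).** Now $\sigma>0$. Fix $\rho>1$. Let $\mathcal C$ be the set of continuous functions $\phi$ that equal the identity on $[-1,1]$ and have slope $1-\varepsilon$ or $1+\varepsilon$ on each cell $\pm[\rho^{j-1},\rho^j]$, $j\ge1$. We first show that, for $\rho$ close to one, every deterministic controller has an unbounded trajectory for some $\phi\in\mathcal C$.

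Modify the construction in (ii) by continuing each chosen slope to the end of the current cell. By (2), $|u_t|\le2r'/(1-\varepsilon)$. So the continuation increases $r'$ by some
$$h\le\frac{2(\rho-1)}{1-\varepsilon}\,r',$$
and it decreases $N'$ by at most $2qh$.

Put $\tau=\sigma/\lambda<\sigma$ and take $x_0\ge q+\tau$, so that $N\ge\tau r$ initially. If $N\ge\tau r$ before a step, then (9) gives $N'\ge\sigma r'$ before the continuation. After the continuation, $N-\tau r$ is at least
$$(\sigma-\tau)r'-(2q+\tau)h.$$
This is nonnegative once $\rho-1$ is small enough in terms of $a$ and $\varepsilon$. Hence $N\ge\tau r>0$ at all times.

If the state were bounded, the actions would be bounded, and $I$ would be extended only finitely often. After the last extension $N$ would grow geometrically, which is a contradiction.

Now choose the slopes on all cells independently and uniformly. Fix the seed of a randomized controller, and let $\phi^\circ\in\mathcal C$ give it an unbounded trajectory. With probability $4^{-j}$, the random $\phi$ agrees with $\phi^\circ$ on $[-\rho^j,\rho^j]$.

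On this event, either the trajectory equals the unbounded one, or some action has $|u_t|>\rho^j$. In the second case $|x_{t+1}-ax_t|\ge(1-\varepsilon)\rho^j$. Averaging over the seed gives
$$\mathbb P\Big(\sup_t|x_t|\ge\frac{1-\varepsilon}{1+\alpha}\,\rho^j\Big)\ge4^{-j}\qquad\text{for all }j\ge0.$$
This proves (iii) with $p=\log4/\log\rho$. ∎

## Appendix C. Proof of Theorem 2

**Lower Bound.** Let $\varepsilon<1/\mathcal M$. By Lemma A.3, there is $\lambda\in(\lambda_0,1)$ with $\varepsilon\mathcal M_\lambda\le1$. Put $y=\Pi_\lambda x$ and play $u=-K_\lambda y/(1-\varepsilon^2)$. For $v^\circ=u+f(u)-f(0)$, expanding the squares gives
$$\|v^\circ+K_\lambda y\|^2-\varepsilon^2\|v^\circ\|^2=(1-\varepsilon^2)\big(\|v^\circ-u\|^2-\varepsilon^2\|u\|^2\big)\le0.$$
By (6), $\|A_\lambda y+B_\lambda v^\circ\|_{P_\lambda}\le\lambda\|y\|_{P_\lambda}$. The true effective input differs from $v^\circ$ by at most $\|f(0)\|+W$. So $y_t$ is bounded, and hence so are $u_t$, $v_t$ and the stable modes.

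**Mean-Square Growth.** Let $25n/\mathcal M\le\varepsilon<1$. Put $\rho=1+1/(2n)$, $\lambda=\rho^2$, $P=P_\lambda$ and $y_t=\Pi_\lambda x_t$. Lemma A.3 gives $\mathcal M_\lambda\ge\mathcal M/\mathrm e$. Hence
$$\varepsilon^2(\mathcal M_\lambda^2-1)\ge(25n/\mathrm e)^2-1\ge81n^2.$$
Define $\Theta=\varepsilon^2(\mathcal M_\lambda^2-1)\frac{\rho-1}{\rho+1}$. Since $\rho^4\le81/16$,
$$\Theta(\rho^{-2}-\rho^{-4})=\varepsilon^2(\mathcal M_\lambda^2-1)\frac{(\rho-1)^2}{\rho^4}\ge4.\tag{10}$$

Let $b$ be a unit top eigenvector of $S_\lambda$, so that $\|B_\lambda b\|_P^2=\mathcal M_\lambda^2-1$. Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs. Let $\psi$ be the continuous function that vanishes on $[0,1]$ and has slope $\sigma_j$ on $[\rho^{j-1},\rho^j]$. The response
$$f(u)=\varepsilon\,\psi(\|u\|)\,b$$
is $\varepsilon$-Lipschitz and does not depend on the controller.

Fix the seed. Let $j_t\ge0$ be the least integer with $\rho^{j_t}\ge\|u_s\|$ for all $s<t$, and put $R_t=\rho^{j_t}$. Reveal the signs in order, as they are needed. Let $\mathcal F_t$ be the information available once $\sigma_1,\ldots,\sigma_{j_t}$ have been revealed. Then $y_t$, $u_t$ and $R_{t+1}$ are $\mathcal F_t$-measurable, and the unrevealed signs remain independent and uniform. For each $t$, these variables take finitely many values.

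Every cell with $j_t<j<j_{t+1}$ contributes its full length, with an unrevealed sign, to $\psi(\|u_t\|)$. Therefore
$$\operatorname{Var}\big(\psi(\|u_t\|)\mid\mathcal F_t\big)\ge\sum_{j_t<j<j_{t+1}}(\rho^j-\rho^{j-1})^2\ge\frac{\rho-1}{\rho+1}\big(\rho^{-2}R_{t+1}^2-R_t^2\big).$$
The conditional mean of $v_t$ has norm at most $2R_{t+1}$. Apply (6) to this mean and add the variance term:
$$\mathbb E\big[\|y_{t+1}\|_P^2\mid\mathcal F_t\big]\ge\rho^4\|y_t\|_P^2-4R_{t+1}^2+\Theta\big(\rho^{-2}R_{t+1}^2-R_t^2\big).$$
By (10), the quantity $\Psi_t=\|y_t\|_P^2-\Theta\rho^{-4}R_t^2$ satisfies $\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\ge\rho^4\Psi_t$. Thus
$$\mathbb E\|y_t\|_P^2\ge\rho^{4t}\big(\|y_0\|_P^2-\Theta\rho^{-4}\big).$$
We have $\rho^4\ge1+2/n$, and $\Pi_\lambda\ne0$ because $\mathcal M_\lambda>1$. Choosing $\|y_0\|_P$ large and averaging over the seed proves the growth bound.

**Upper Bound on $\varepsilon^\star$.** Suppose that a deterministic controller kept the state bounded for every sign sequence, starting from this $x_0$. Each trajectory would have bounded actions, so it would depend on finitely many signs. The trajectory would then be a locally constant function on the compact space $\{\pm1\}^{\mathbb N}$. There would be finitely many trajectories, all bounded, which contradicts the growth bound. So $\varepsilon$ is not tolerable. ∎

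## Appendix D. Proof of Proposition 1

For the second plant, take $A=\Lambda I_n$ and $B=I_n$, so that $\mathcal M=\Lambda$. Theorem 1(ii) gives $\varepsilon^\star\le\varepsilon_\Lambda$. Theorems 1 and 2, applied to the scalar plant, give $\varepsilon_\Lambda\le25/\Lambda$.

For the first plant, take
$$x_t=(y_t,\ldots,y_{t+n-1}),\qquad y_{t+n}=\Lambda y_t+v_t.$$
It is controllable, and its eigenvalues are the $n$th roots of $\Lambda$, so $\mathcal M=\Lambda$. Put $k=\lfloor(n-1)/2\rfloor\ge n/4$. We show that every $\varepsilon<k/(8\Lambda)$ is tolerable. Such an $\varepsilon$ is less than $1/2$.

Let $j_0,\ldots,j_{n-1}$ be the first $n$ terms of $0,1,-1,2,-2,\ldots$. Play $u_0=0$, observe $v_0$, and choose a large $h$. Below, $O(1)$ denotes a quantity bounded in terms of $x_0,v_0,W,\Lambda$ and independently of $h$. The controller can therefore determine how large $h$ must be.

For $1\le t<n$, play $u_t=-hj_t/\Lambda$. For $t\ge n$, request $\hat v_t=-\Lambda y_t$, using all earlier samples. Then
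$$\hat v_{n+t}=F(j_t)+O(1)\quad(0\le t<n),\qquad\hat v_{t+n}=-\Lambda(v_t-\hat v_t)\quad(t\ge n),$$
where $F(j)=-\Lambda\big(\phi(-hj/\Lambda)-\phi(0)\big)$. We have $F(0)=0$ and $F(j+1)-F(j)\in[h/2,3h/2]$.

We prove by induction that every request is within $4h$ of an earlier effective input. By (3), its error is then at most $4\varepsilon h+2W\le2h+O(1)$.

- The request $\hat v_n$ is within $O(1)$ of $v_0$.
- For $1\le t<n$, the integer $j_t$ is adjacent to an earlier one. So $\hat v_{n+t}$ is within $3h/2+2h+O(1)\le4h$ of an earlier effective input.
- From time $2n$ on, every point of $[-kh/2,kh/2]\subseteq[F(-k),F(k)]$ is within $3h/4+2h+O(1)\le4h$ of an earlier effective input. For $t\ge2n$ we have $|\hat v_t|\le\Lambda(4\varepsilon h+2W)\le kh/2$, because $4\varepsilon\Lambda<k/2$ and $h$ is large.

Thus $y_t=-\hat v_t/\Lambda$ is bounded. ∎

## Appendix E. Proof of Theorem 3

All samples are stored. Put $\delta=3W/(1-\varepsilon)$, and call a point *known* if it is within $\delta$ of a past effective input. By (3), a request for a known point has error at most $\varepsilon\delta+2W=\delta-W$. After such a request, the closed ball of radius $W$ about the requested point is known.

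**The Pulse.** Let $\chi(s)=\sum_j\chi_js^j$ be the characteristic polynomial of $A$. For $|k|\le d_x$, define
$$p_k=\frac{\sum_j\chi_j\chi_{j+k}}{\sum_j\chi_j^2}.$$
Then $p_0=1$. A nonzero finitely supported sequence is not proportional to any nontrivial shift of itself. So the Cauchy–Schwarz inequality gives
$$\theta:=\max_{k\ne0}|p_k|<1.$$
The polynomial $\sum_kp_ks^{d_x-k}$ is a constant multiple of $\chi(s)\,s^{d_x}\chi(1/s)$, so it vanishes at $A$ by the Cayley–Hamilton theorem. Hence, for any vector $\nu$, the effective inputs $p_{-d_x}\nu,\ldots,p_{d_x}\nu$ take the zero state back to zero. We call this sequence a *pulse*, and we call its middle step the *peak*.

**Constants.** Choose $K$, a norm $|\cdot|_*$ and $\zeta\in(0,1)$ such that $|(A-BK)x|_*\le\zeta|x|_*$ and $|Bv|_*\le\|v\|$. Put
$$E_0=\frac{3\delta}{1-\zeta},\qquad E_1=(1+|A|_*)E_0,\qquad\Delta_0=\frac{\max\{\|Ke\|:|e|_*\le E_1\}}{1-\theta},\qquad\Delta'=\frac{\Delta_0+W}{1-\varepsilon}.$$

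**Phase 1: Finding an Approximate Cycle with Known Surroundings.** Since $\varepsilon$ is tolerable, some controller $\pi$ keeps the state bounded at noise level $W+2\Delta'$. Run $\pi$ on the true states and on its own proposed actions $u_t^\pi$. If the closed ball of radius $\Delta'$ about $u_t^\pi$ contains a point farther than $W$ from all past actions, *deviate* by playing such a point. Otherwise play $u_t^\pi$.

End the phase at the first time $t_2$ for which some $t_1<t_2$ satisfies $|x_{t_2}-x_{t_1}|_*\le\delta$, with no deviation in $[t_1,t_2)$.

Suppose that the phase never ends. By (2), the deviations appear to $\pi$ as extra noise of norm at most $2\Delta'$. So the states and actions are bounded. Deviating actions are pairwise more than $W$ apart, so there are finitely many of them. The bounded sequence of later states contains two terms within $\delta$ of each other, which is a contradiction.

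Now let $t_1\le t<t_2$ and $\|v-v_t\|\le\Delta_0$. By (2), $\phi^{-1}(v)$ is within $\Delta'$ of $u_t$. There was no deviation at time $t$, so $\phi^{-1}(v)$ is within $W$ of a past action $u_i$. Thus $\|v-v_i\|\le3W\le\delta$, and $v$ is known.

Extend $(x_t,v_t)_{t_1\le t<t_2}$ periodically to a sequence $(\bar x_t,\bar v_t)$. Then $|\bar x_{t+1}-A\bar x_t-B\bar v_t|_*\le\delta$, and the balls of radius $\Delta_0$ about all the $\bar v_t$ are known.

**Phase 2: Enlarging the Known Region.** Suppose that the balls of radius $\Delta\ge\Delta_0$ about all the $\bar v_t$ are known. We add non-overlapping pulses with $\|\nu\|\le\Delta$ to the cycle. Let $\nu_t$ be the current pulse input and $\tilde x_t$ its state response. Both are zero between pulses. Put $e_t=x_t-\bar x_t-\tilde x_t$, and request
$$\bar v_t+\nu_t\quad\text{at a peak},\qquad\bar v_t+\nu_t-Ke_t\quad\text{at all other times}.$$
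A pulse is started only when $|e_t|_*\le E_0$.

We claim that every request is known and that $|e_t|_*\le E_1$ at all times. Initially $|e_{t_2}|_*\le\delta$.

- Away from a peak, $\|\nu_t-Ke_t\|\le\theta\Delta+(1-\theta)\Delta_0\le\Delta$. So the request is known, and $|e_{t+1}|_*\le\zeta|e_t|_*+2\delta$. This recursion preserves each of the bounds $E_0$ and $E_1$. It also brings the error back to at most $E_0$ in finite time.
- At a peak, the request is known because $\|\nu\|\le\Delta$. We still have $|e_t|_*\le E_0$, so $|e_{t+1}|_*\le|A|_*E_0+2\delta\le E_1$.

The claim follows by induction.

For each position in the cycle, and each $\nu$ in a finite $W/2$-net of the ball of radius $\Delta$, run one pulse whose peak falls at that position. After these finitely many pulses, the balls of radius $\Delta+W/2$ are known. Repeating such rounds makes any bounded set known in finite time.

**Phase 3: Settling.** From here on, $O(W)$ hides constants that depend only on $A,B,\varepsilon$ and $\gamma/\mu$. Continue Phase 2 until some sample satisfies
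$$\|u_i-U(z_i)\|\le\frac{5\delta}{1-\varepsilon}.\tag{11}$$
This happens at the latest when $v^{PS}=\phi(u^{PS})$ becomes known. Indeed, at that time some sample has $\|u_i-u^{PS}\|\le2\delta/(1-\varepsilon)$ by (2). By Lemma 1,
$$\|U(z_i)-u^{PS}\|\le\|z_i-f(u^{PS})\|\le\varepsilon\|u_i-u^{PS}\|+W,\tag{12}$$
and (11) follows.

Conversely, fix any sample that satisfies (11). By (12), it has $\|u_i-u^{PS}\|=O(W)$ and $\|z_i-f(u^{PS})\|=O(W)$. Put $x^\circ=X(z_i)$ and $v^\circ=U(z_i)+z_i$. Then $x^\circ=Ax^\circ+Bv^\circ$, and by Lemma 1 the pair $(x^\circ,v^\circ)$ is within $O(W)$ of $(x^{PS},v^{PS})$.

Let $E_2=E_1+\max_t|\bar x_t-x^\circ|_*$. Continue Phase 2 until the set $\{v^\circ-Ke:|e|_*\le E_2\}$ is known and no pulse is running. At that time $|x_t-x^\circ|_*\le E_2$. From then on, request $v^\circ-K(x_t-x^\circ)$. By induction, every request is known and
$$|x_{t+1}-x^\circ|_*\le\zeta|x_t-x^\circ|_*+\delta\le E_2.$$

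The earlier phases took finite time, so the whole trajectory is bounded. The last recursion gives $\limsup_t\|x_t-x^{PS}\|=O(W)$, and therefore $\limsup_t\|v_t-v^{PS}\|=O(W)$. Finally, (2) gives
$$\|u_t-u^{PS}\|\le\frac{\|v_t-v^{PS}\|+W}{1-\varepsilon},$$
which completes the proof. ∎
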